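# NECESSARY AND SUFFICIENT CONDITIONS FOR A MODIFIED ROBBINS–MONRO PROCESS TO CONVERGE FROM BELOW

Claude

*Autonomous unpublished manuscript*

Anbar added a nonrandom bias to the Robbins–Monro recursion so that it exceeds the zero of the regression function only finitely often. This paper determines which biases have that effect. For a smooth zero with positive slope, a necessary and sufficient condition is proved for every gain and for a wide class of steps. The bias may be irregular and may change sign, subject to mild restrictions on its decay and cancellation. The errors must have bounded moments of an order above two that depends on the steps, and a variance with a logarithmic modulus of continuity at the zero. For harmonic steps, nonnegative biases and errors with enough moments, the critical bias is also found, with its constant, at flat and at cusp-shaped zeros of power type.

*AMS subject classifications.* 62L20, 60F15.

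*Key words and phrases.* Stochastic approximation, one-sided convergence, upper and lower classes, series test.

**1. Introduction.** Suppose that an experiment at level $x$ yields a response $Y(x)$ with mean $M(x)$ and variance $\sigma^2(x)$, both measurable, and that $M$ has a single zero $\theta$. Starting from a random variable $X_1$, put

$$X_{n+1}=X_n-a_n(Y_n+b_n),\qquad n=1,2,\cdots. \tag{1}$$

Here $a_n$ and $b_n$ are constants, and given $\mathscr F_n=\mathscr F(X_1,\cdots,X_n)$ the variable $Y_n$ is distributed as the response at level $X_n$. The case $b_n=0$ is the process of Robbins and Monro (1951). We say that (1) *converges from below* if, with probability one, $X_n\to\theta$ and $X_n\le\theta$ for all large $n$. This property matters when levels above $\theta$ are harmful, as in the search for a tolerable dose.

Anbar (1977) introduced the bias $b_n$. He took $a_n=A/n$ and assumed, among other things, that $K_1|x-\theta|\le|M(x)|\le K|x-\theta|$ with $2AK_1>1$, and that $M$ has a second order expansion at $\theta$. From an iterated logarithm law of Heyde (1974) he deduced that a large enough multiple of $(\log_2n/n)^{1/2}$ gives convergence from below. (Throughout, $\log_j$ is the $j$ times iterated logarithm.)

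The subject was pursued by Krasulina (1980, 1985), who later considered other steps (2018). Krasulina and Yatel (2005) showed how to make the probability of not exceeding $\theta$ close to one. I know these papers from their abstracts, which announce no necessary condition. They may overlap with the sufficiency statements in parts (i) and (ii) of Theorem 2 below.

In this paper Anbar's sufficient condition is replaced by an exact one. Theorem 2 treats a zero with slope $\alpha>0$ and a remainder $O(|x-\theta|^{1+\eta})$. It needs no linear lower bound on $|M|$, no restriction on the gain and no monotonicity of the bias, and the steps need not be harmonic. The bias is subject to a condition on cancellation which every nonnegative sequence satisfies. The series test in the theorem also requires a mild rate of decay of $b_n$ and a logarithmic modulus of continuity for $\sigma(x)$ at $\theta$. The other parts use only continuity of $\sigma(x)$, as Anbar did. For example, if $a_n=A/n$, $2\alpha A>1$ and $\sigma=\sigma(\theta)$, the test shows that

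$$b_n=\sigma\{(\alpha A-\tfrac12)(\log_2n+\tau\log_3n)/n\}^{1/2}$$

gives convergence from below if and only if $\tau>\frac32$. Theorem 3 treats zeros at which $M$ behaves like a power other than the first, for harmonic steps and nonnegative biases. There the critical bias has a different order. Its constant is determined, but the boundary case is left open.

The proof of Theorem 2 compares (1) with Brownian motion. Almost sure approximations of the unbiased process go back to Kersting (1977) and Ruppert (1982). Two further matters need attention here. The bias may be much larger than the noise, so that the nonlinear part of $M$ is not negligible on the scale of the noise. Also, the resulting boundary need not be monotone, so that the test of Kolmogorov and Erdős (see Erdős (1942)) does not apply as it stands.

**2. Convergence of the process.** From now on $\theta=0$ and $Z_n=M(X_n)-Y_n$. The letters $C,c$ denote positive constants whose values may change. In almost sure statements the constants implied by $O$ may depend on the sample point. The following conditions are in force throughout.

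(2) $M$ is continuous at $0$, $|M(x)|\le C(1+|x|)$, and $\inf_{\varepsilon<|x|<1/\varepsilon}xM(x)>0$ for $0<\varepsilon<1$.

(3) $\sup_xE|Y(x)-M(x)|^q<\infty$ for some $q>2$, and $\sigma(x)\to\sigma=\sigma(0)>0$ as $x\to0$.

(4) $0<a_n\le Ca_m$ for $m\le n$, $\sum a_n=\infty$, and $a_n=O(n^{-\gamma})$ for some $\gamma>\max(\frac12,2/q)$.

(5) Either $\sum a_n|b_n|<\infty$, or else $b_n\to0$ and $\liminf_{|x|\to\infty}|M(x)|>0$.

The first assertion below is of the kind proved by Blum (1954). The second will be used to prove necessity.

THEOREM 1. *Under* (2)–(5), $X_n\to0$ *a.s. For every sufficiently small $r>0$ there are infinitely many $m$ with $P\{r\le X_m\le2r\}>0$.*

PROOF. The martingale $\sum a_kZ_k$ is bounded in $L^2$ and so converges. In the first case of (5) put $\Gamma_n=\sum_{k\ge n}a_k(Z_k-b_k)$ and $b_n'=0$. In the second put $\Gamma_n=\sum_{k\ge n}a_kZ_k$ and $b_n'=b_n$. Then $\Gamma_n\to0$, and $U_n=X_n+\Gamma_n$ satisfies

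$$U_{n+1}=U_n-a_n(M(X_n)+b_n'). \tag{6}$$

Fix $\varepsilon>0$. For large $n$ the increment in (6) has size at most $\max(\varepsilon,|U_n|)$, and it points towards $0$ when $|U_n|\ge\varepsilon$. Thus $U_n$ is bounded. By (2), the increment is then at least a fixed multiple of $a_n$ in size when $|U_n|\ge\varepsilon$. Hence $U_n$ enters $(-\varepsilon,\varepsilon)$ and afterwards stays in $[-2\varepsilon,2\varepsilon]$. This proves convergence.

Let $Z=M(x)-Y(x)$. By (3) and Hölder's inequality, $EZ^+=\frac12E|Z|$ is bounded away from zero for $x$ near $0$. So there are $c,K,r_0$ such that $EZ^+\ge5c$, $E(Z;Z>K)\le c$ and $|M(x)|\le c$ for $|x|\le r_0$. For these $x$ it follows that $P\{3c\le Z\le K\}\ge c/K$.

Let $r\le r_0$. For every large $n$ we have $P\{|X_n|<r/2\}>0$ and, for all $l\ge n$,

$$\textstyle\sum_{k=n}^la_k|b_k|\le r/2+c\sum_{k=n}^la_k,\qquad a_l(K+c+|b_l|)\le r .$$

Choose $n'$ with $c\sum_{k=n}^{n'}a_k>2r$. With positive probability, $|X_n|<r/2$ and $3c\le Z_k\le K$ at each $k\in[n,n']$ for which $|X_k|\le r$. On this event $X_{l+1}>-r+c\sum_{k=n}^la_k$ until the level $r$ is reached, and no step up to that time exceeds $r$. The process therefore visits $[r,2r]$ at a time in $(n,n'+1]$.

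**3. Auxiliary lemmas.** In this section and the next it is also assumed that

$$M(x)=\alpha x+\delta(x),\qquad\delta(x)=O(|x|^{1+\eta})\ \text{ as }x\to0,\qquad\alpha>0,\ \eta>0. \tag{7}$$

By (2), $|\delta(x)|\le C|x|^{1+\eta}$ for all $x$. All sums and products start at a fixed index from which on $\alpha a_n\le\frac12$, and we write this index as $1$. Put $\pi_0=1$ and

$$\pi_n=\prod_{k\le n}(1-\alpha a_k)^{-1},\quad B_n=\sum_{k\le n}a_k\pi_kb_k,\quad V_n=\sigma^2\sum_{k\le n}a_k^2\pi_k^2,\quad\phi_n=B_nV_n^{-1/2}. \tag{8}$$

Thus $\phi_n$ is the accumulated bias in units of the standard deviation of the linearized process. Put also

$$\textstyle t_n=\sum_{k\le n}a_k,\qquad L_n=\log_2\max(V_n,e^e),\qquad\Lambda_n=(V_nL_n)^{1/2}.$$

Multiplying (1) by $\pi_n$ and summing gives

$$\pi_nX_{n+1}=X_1+S_n-B_n-R_n, \tag{9}$$

where $S_n=\sum_{k\le n}a_k\pi_kZ_k$ and $R_n=\sum_{k\le n}a_k\pi_k\delta(X_k)$.

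We shall use the relations $\pi_k-\pi_{k-1}=\alpha a_k\pi_k$, $\pi_k\le2\pi_{k-1}$ and $\log\pi_n=\alpha t_n+O(1)$. By (4), $t_n=O(n^{1/2})$ and $V_n=O(\pi_n^2)$, so that $L_n=O(\log t_n)$. Since $\pi_k^2-\pi_{k-1}^2\le2\alpha a_k\pi_k^2$, condition (4) also gives $V_n\ge ca_n(\pi_n^2-1)$. Hence

$$(V_n-V_{n-1})/V_n=O(a_n). \tag{10}$$

LEMMA 1. (a) *There is a constant $C_0$ such that, if $|X_k|\le\min(u,H/\pi_{k-1})$ for all $k$ in a set $I$, then*

$$\textstyle\sum_{k\in I}a_k\pi_k|\delta(X_k)|\le C_0Hu^\eta. \tag{11}$$

(b) *Let $H_n=\max_{0\le k\le n}\pi_k|X_{k+1}|$. Suppose that $G_n\to\infty$ and $\max_{k\le n}(|S_k|+|B_k|)=O(G_n)$ a.s. Then $H_n=O(G_n)$ and $R_n=o(G_n)$ a.s. If also $X_n=O(t_n^{-c})$, then $R_n=O(G_n(\log G_n)^{-c\eta})$.*

PROOF. The sum in (11) is at most

$$C\sum_k(\pi_k-\pi_{k-1})\min(u,2H/\pi_k)^{1+\eta}\le C\int_0^\infty\min(u,2H/x)^{1+\eta}\,dx=2C(1+\eta^{-1})Hu^\eta .$$

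For (b) put $u(H)=\sup\{|X_k|:\pi_k>H^{1/2}\}$. By Theorem 1, $u(H)\to0$ as $H\to\infty$. Treat the terms with $\pi_k\le H^{1/2}$ by the boundedness of $X_k$, and the others by (a). This gives a finite random $K$ such that, for all $n$ and all $H\ge H_n$,

$$\max_{k\le n}|R_k|\le KH^{1/2}+C_0Hu(H)^\eta. \tag{12}$$

The right side is $o(H)$ as $H\to\infty$. Taking $H=H_n$ and using (9) yields $H_n\le O(G_n)+\frac12H_n$, so $H_n=O(G_n)$. Now take for $H$ a large multiple of $G_n$ to get $R_n=o(G_n)$. Under the last hypothesis $u(H)=O((\log H)^{-c})$, and (12) gives the last assertion.

LEMMA 2. *Let $V_n\to\infty$ and put $Q_n=\sum_{k\le n}a_k^2\pi_k^2(\sigma(X_k)-\sigma)^2$. On an enlarged probability space there is a standard Brownian motion $W$ such that, a.s.,*

$$S_n-W(V_n)=o(\Lambda_n), \tag{13}$$

$$S_n-W(V_n)=O\big((V_n/L_n)^{1/2}(1+Q_nL_n^2/V_n)\big). \tag{14}$$

PROOF. Put $\beta=\min(q,4)/2$, so that $1<\beta\le2$ and $\gamma\beta>1$. Let $\zeta_k$ be any martingale differences with $E|\zeta_k|^\beta\le C(V_k-V_{k-1})^\beta$. By (10),

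$$\textstyle\sum E|\zeta_kL_k^2/V_k|^\beta\le C\sum(a_k\log^2(k+1))^\beta<\infty .$$

A martingale whose differences have summable $\beta$th absolute moments converges a.s. (Hall and Heyde (1980), Theorem 2.17). So Kronecker's lemma gives

$$\textstyle\sum_{k\le n}\zeta_k=o(V_n/L_n^2)\quad\text{a.s.} \tag{15}$$

Let $e_k=Z_k/\sigma(X_k)$ if $\sigma(X_k)\ge\sigma/2$, and let $e_k$ be an independent random sign otherwise. The $e_k$ are martingale differences with conditional variance $1$ and bounded conditional $q$th moments. The second case occurs finitely often. Hence $S_n=S_n'+S_n''+O(1)$, where

$$\textstyle S_n'=\sigma\sum_{k\le n}a_k\pi_ke_k,\qquad S_n''=\sum_{k\le n}a_k\pi_k(\sigma(X_k)-\sigma)e_k .$$

By the martingale form of Skorokhod's embedding (Hall and Heyde (1980), Theorem A.1), we may write $S_n'=W(T_n)$. The increment $T_k-T_{k-1}$ has conditional mean $V_k-V_{k-1}$, and its $\beta$th moment is at most $CE|S_k'-S_{k-1}'|^{2\beta}$. By (15), $T_n-V_n=o(V_n/L_n^2)$.

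Cover $[e^{j-1},e^{j+2}]$ by $O(\log^2j)$ consecutive intervals of length $e^j/\log^2j$. The oscillation of $W$ on one of them exceeds $4(e^j/\log j)^{1/2}$ with probability at most $4j^{-2}$. For large $n$ and $j=\lfloor\log V_n\rfloor$, the points $T_n$ and $V_n$ lie in the same or in adjacent intervals. The Borel–Cantelli lemma gives

$$S_n'-W(V_n)=O((V_n/L_n)^{1/2}).$$

Let $Q_n'$ be the sum of the squared increments of $S''$ up to time $n$. By (15), $Q_n'=Q_n+o(V_n/L_n^2)$. As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp\{\pm\lambda S_n''-\frac12\lambda^2(Q_n+Q_n')\}$ is a supermartingale. Let $\lambda_j>0$ be constants. By the maximal inequality and the Borel–Cantelli lemma, a.s. for all large $j$ and all $n$,

$$|S_n''|\le2\lambda_j^{-1}\log j+\tfrac12\lambda_j(Q_n+Q_n').$$

Take $j=\lfloor\log V_n\rfloor$. Since $Q_n=o(V_n)$, the choice $\lambda_j=Ke^{-j/2}(\log j)^{1/2}$ with $K$ arbitrarily large gives (13). The choice $\lambda_j=e^{-j/2}(\log j)^{3/2}$ gives (14).

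We next need a test for an arbitrary boundary. Tests in terms of capacities are known; see Evans and Gariepy (1982) and Fukai and Uchiyama (1996). The form used here counts short intervals, as Khoshnevisan, Levin and Méndez-Hernández (2006, Corollary 1.3) do for a fixed level. It is proved in full because a margin for the error of approximation is required.

Put $s_n=\log V_n$. For integers $k\ge1$ and $j$, call $[j/k,(j+1)/k)$ a *cell of order $k$*. Call it *marked* if it contains some $s_n$ with $\phi_n\le(2k)^{1/2}$. Let $N_k\le\infty$ be the number of marked cells of order $k$, and consider

$$\sum_{k=1}^\infty N_k\,k^{-1/2}e^{-k}. \tag{16}$$

LEMMA 3. *Let $V_n\to\infty$. Then $\limsup L_n^{1/2}\{V_n^{-1/2}W(V_n)-\phi_n\}$ is a.s. $-\infty$ if* (16) *is finite, and a.s. $+\infty$ otherwise.*

PROOF. Write $p_k=k^{-1/2}e^{-k}$, let $\bar\Phi$ be the standard normal tail, and put $\xi(s)=e^{-s/2}W(e^s)$. This process has covariance $e^{-|s-s'|/2}$. By the law of the iterated logarithm, $\xi(s_n)\le2L_n^{1/2}$ for large $n$. Fix an integer $m\ge1$, on which constants may depend.

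Suppose that (16) is finite. Then each $N_k$ is finite, so $\phi_n\to\infty$. Let $k>m$ and $z=(2k-2m)^{1/2}$. By the reflection principle, $\xi$ exceeds $z$ on a given cell of order $k$ with probability at most $2\bar\Phi(ze^{-1/(2k)})\le Cp_k$. So a.s. this happens for only finitely many marked cells. Taking $k=\lceil\phi_n^2/2\rceil$ we get, for large $n$,

$$\xi(s_n)\le(\phi_n^2-2(m-1))^{1/2}\le\phi_n-(m-1)/\phi_n .$$

Thus $L_n^{1/2}(\phi_n-\xi(s_n))$ is at least $(m-1)/3$ if $\phi_n\le3L_n^{1/2}$, and it is at least $L_n$ otherwise. Since $m$ is arbitrary, the first assertion follows.

Suppose that (16) is infinite, and put $z_k=(2k+2m)^{1/2}$. In each marked cell $i$, of order $k$ say, choose a point $u_i=s_n$ with $\phi_n\le(2k)^{1/2}$. Let $A_i=\{\xi(u_i)>z_k\}$. Then $P(A_i)$ is of exact order $p_k$, so $\sum P(A_i)=\infty$. Consider marked cells $i,i'$ of orders $k\le k'$, and put $d=|u_i-u_{i'}|$ and $\rho=e^{-d/2}$.

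If $\rho\le1/(2k')$, the joint density of $\xi(u_i)$ and $\xi(u_{i'})$ is at most $C\exp\{-(x^2+y^2)/(2+2\rho)\}$. Since $\rho z_{k'}^2$ is bounded, it follows that

$$P(A_iA_{i'})\le CP(A_i)P(A_{i'}).$$

If $\rho>1/(2k')$, then $d<2\log(2k')$. Here we use $P(A_iA_{i'})\le\bar\Phi(w)$ with $w=(z_k+z_{k'})(2+2\rho)^{-1/2}\ge z_k$. We have

$$\frac{w^2}2\ge\frac{(z_k+z_{k'})^2}8\Big(1+\frac{1-\rho}2\Big)\ge k+\frac{k'-k}4+\frac{k'\min(d,1)}{32}.$$

For fixed $i$, $k'$ and an integer $l\ge0$, at most four cells $i'$ have $l\le k'd<l+1$. So the sum of $P(A_iA_{i'})$ over all $i'$ of this second kind is at most

$$Cp_k\sum_{k'\ge k}e^{-(k'-k)/4}\{1+k'\log(2k')e^{-k'/32}\}\le CP(A_i).$$

Let $N$ be the number of events that occur in any finite family of the $A_i$. The two estimates give $EN^2\le C(EN+(EN)^2)$. By the Paley–Zygmund inequality, $P\{N\ge\frac12EN\}\ge c$ whenever $EN\ge1$. Hence infinitely many $A_i$ occur with positive probability.

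A given $n$ is chosen at most once for each $k$, and $\xi(s_n)>z_k$ for only finitely many $k$. So on this event infinitely many $n$ are involved. For the large ones $z_k<\xi(s_n)\le2L_n^{1/2}$, and therefore

$$\xi(s_n)-\phi_n\ge z_k-(2k)^{1/2}\ge m/z_k\ge\tfrac12mL_n^{-1/2}.$$

The upper limit is thus at least $m/2$ with positive probability. It is measurable with respect to the tail field of $W$, which is trivial. The second assertion follows.

LEMMA 4. *If $V_n\to\infty$ and all $b_n\ge0$, then* (16) *is finite if and only if*

$$\sum_n\frac{V_n-V_{n-1}}{V_n}\,(1+\phi_n)\,e^{-\phi_n^2/2}<\infty. \tag{17}$$

PROOF. Let $E_k$ be the union of the intervals $(s_{n-1},s_n]$, $n\ge2$, for which $\phi_n^2\le2k$. Let $|E_k|$ be its measure. By (10), $s_n-s_{n-1}\sim(V_n-V_{n-1})/V_n=O(n^{-1/2})$. Interchanging sums shows that (17) is equivalent to $\sum k^{1/2}e^{-k}|E_k|<\infty$.

All but $O(k^2)$ of the intervals are shorter than $1/k$. Each such interval lies within the cell of $s_n$ and its left neighbor. Hence $|E_k|\le2N_k/k+O(k^2)$.

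Conversely, let $\phi_n^2\le2k$ and $s_n-1/k<s_l\le s_n$. Since $0\le B_l\le B_n$, we have $\phi_l^2\le2ke^{1/k}\le2(k+2)$. So the part of $(s_n-1/k,s_n]$ to the right of $s_1$ lies in $E_{k+2}$. Take one such interval for each marked cell of order $k$. No point is covered more than twice, and at most two of the intervals reach to the left of $s_1$. Hence $N_k\le2k|E_{k+2}|+2$. The two inequalities prove the lemma.

**4. The criterion for approach from below.** The lemmas are now applied to (9). We assume that the accumulated bias does not cancel on a scale much larger than that of the noise:

$$\max_{k\le n}|B_k|=O(|B_n|+\Lambda_n). \tag{18}$$

This holds whenever $b_n\ge0$. It also holds for the signed biases covered by Anbar's argument, where $a_n=A/n$, $2\alpha A>1$ and $b_n^2=O(\log_2n/n)$, since then $B_n=O(\Lambda_n)$. For the series test, and only there, we need two more conditions.

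(19) $b_n=O(t_n^{-c})$ for some $c>0$.

(20) $\sigma(x)-\sigma=O(1/\log|x|^{-1})$ as $x\to0$. If $a_n=A/n$, it is enough that $\sigma(x)-\sigma=O(1/\log_2|x|^{-1})$.

For harmonic steps (19) asks only that $b_n=O((\log n)^{-c})$.

*First let $V_n$ be bounded.* Then $S_n$ is bounded in $L^2$ and converges. If $B_n$ is unbounded, (18) gives $|B_n|\to\infty$. By (9) and Lemma 1(b), $\pi_nX_{n+1}\sim-B_n$. So in this case the process converges from below exactly when $B_n\to+\infty$.

If $B_n$ is bounded, take $r$ as in Theorem 1 with $2C_0(3r)^\eta\le\frac14$. Since $\pi_m\to\infty$, Doob's inequality shows that for all large $m$ the event

$$\sup_{n\ge m}(|S_n-S_{m-1}|+|B_n-B_{m-1}|)\le r\pi_{m-1}/4$$

has conditional probability at least $\frac12$ given $\mathscr F_m$. For some such $m$ it therefore occurs together with $r\le X_m\le2r$ with positive probability. On this joint event put $h=\pi_{m-1}X_m$. If $|\pi_{k-1}X_k-h|\le h/2$ for $m\le k\le n$, then (11) with $u=3r$ and $H=2h$ gives $|R_n-R_{m-1}|\le h/4$. By (9), $|\pi_nX_{n+1}-h|\le h/2$. By induction $X_n>0$ for all $n\ge m$, so the process does not converge from below.

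*Now let $V_n\to\infty$.* Since $V_n/V_{n-1}\to1$, the law of the iterated logarithm gives $\limsup\pm W(V_n)/\Lambda_n=2^{1/2}$. By (13) and (18), Lemma 1(b) applies with $G_n=|B_n|+\Lambda_n$. Therefore

$$\pi_nX_{n+1}=W(V_n)-B_n+o(|B_n|+\Lambda_n)\quad\text{a.s.} \tag{21}$$

It follows that $X_n<0$ eventually if $\liminf B_n/\Lambda_n>2^{1/2}$, and that $X_n>0$ infinitely often if $\limsup B_n/\Lambda_n<2^{1/2}$. It also follows that $X_{n+1}$ has the sign of $W(V_n)-B_n$ at all large $n$ with $|B_n|>2\Lambda_n$.

The remaining indices need a finer estimate, so assume (19) and (20). If $u_k=O(t_k^{-c})$, splitting the sum where $\pi_k$ passes $\pi_n^{1/2}$ shows that

$$\textstyle\sum_{k\le n}a_k\pi_k|u_k|=O(\pi_nt_n^{-c}).$$

With $u_k=b_k$ this gives $B_n/\pi_n=O(t_n^{-c})$. With $u_k=a_k=O(1/t_k)$ it shows that $v_n=V_n/\pi_n^2$ is $O(1/t_n)$. Since $|X_{n+1}|\le H_n/\pi_n=O(G_n/\pi_n)$, we get $X_n=O(t_n^{-c})$ for some $c>0$. If $a_n=A/n$, then $\pi_n$ is of exact order $n^{\alpha A}$, and so $v_n=O(n^{-c})$. Under either form of (20), therefore,

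$$\sup\{|\sigma(x)-\sigma|:|x|\le v_k^{1/3}\}=O(1/\log t_k)=O(1/L_k).$$

Let $n$ run through the indices with $|B_n|\le2\Lambda_n$. Lemma 1(b) gives

$$H_n=O(\Lambda_n),\qquad R_n=O(\Lambda_n(\log V_n)^{-c})=o((V_n/L_n)^{1/2}).$$

Since $\sigma(x)$ is bounded, the terms of $Q_n$ with $V_k\le V_n/L_n^2$ add up to $O(V_n/L_n^2)$. For the other $k\le n$ we have, uniformly, $L_k\sim L_n$ and

$$|X_k|\le2H_n/\pi_k=O(v_k^{1/2}L_k^{3/2})=o(v_k^{1/3}).$$

For these terms $\sigma(X_k)-\sigma=O(1/L_n)$. Hence $Q_n=O(V_n/L_n^2)$, and (9) and (14) give, along these indices,

$$V_n^{-1/2}\pi_nX_{n+1}=V_n^{-1/2}W(V_n)-\phi_n+O(L_n^{-1/2})\quad\text{a.s.} \tag{22}$$

Lemma 3 allows an error of this size. Combining the two kinds of indices, a.s. $X_n<0$ eventually if (16) is finite, and $X_n>0$ infinitely often if it is not. Together with Lemma 4, this proves the main result.

THEOREM 2. *Let $X_n$ be defined by* (1), *and assume* (2)–(5), (7) *and* (18). *Let $B_n$, $V_n$ and $\phi_n$ be given by* (8).

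(i) *If $V_n$ is bounded, the process converges from below if and only if $B_n\to+\infty$.*

(ii) *If $V_n\to\infty$, the process converges from below when $\liminf\phi_n(2\log_2V_n)^{-1/2}>1$. It a.s. exceeds $\theta$ infinitely often when $\limsup\phi_n(2\log_2V_n)^{-1/2}<1$.*

(iii) *If $V_n\to\infty$ and* (19) *and* (20) *hold, then $P\{X_n>\theta\text{ i.o.}\}$ is $0$ or $1$ according as* (16) *is finite or infinite. If moreover all $b_n\ge0$, the process converges from below if and only if* (17) *holds.*

As an illustration, assume (2), (3), (5), (7) and (20), and let $b_n\ge0$ be given for large $n$ by a row of the following table.

| Steps | $b_n^2$ | $\psi_n$ |
|---|---|---|
| $A/n$, $\ 2\alpha A>1$ | $\sigma^2(\alpha A-\frac12)\psi_n/n$ | $\log_2n+\tau\log_3n$ |
| $A/n$, $\ 2\alpha A=1$ | $\sigma^2\psi_n/(2n\log n)$ | $\log_3n+\tau\log_4n$ |
| $An^{-\gamma}$, $\ \max(\frac12,\frac2q)<\gamma<1$ | $\sigma^2\alpha A\psi_nn^{-\gamma}$ | $(1-\gamma)\log n+\tau\log_2n$ |

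In each row summation by parts gives $\phi_n^2=2\psi_n+o(1)$. The ratio $(V_n-V_{n-1})/V_n$ is of exact order $1/n$, $1/(n\log n)$ and $n^{-\gamma}$ respectively. So in each row the process converges from below if and only if $\tau>\frac32$. If $a_n=A/n$ with $2\alpha A<1$, then $V_n$ is bounded. By (i), a nonnegative bias satisfying (5) then gives convergence from below if and only if $\sum n^{\alpha A-1}b_n=\infty$.

REMARK. The first half of (ii) extends Theorem 2 of Anbar (1977) and corrects its constant. For $a_n=A/n$, $2\alpha A>1$ and $b_n\sim D'(\log_2n/n)^{1/2}$, the condition stated there is $D'>\frac12\sigma(2\alpha A-1)^{1/2}$. By (ii) the true threshold is $2^{1/2}$ times as large. The difference comes from the iterated logarithm law, which is quoted there with $\log_2n$ in place of $2\log_2n$.

**5. Flat zeros and cusps.** In this section $a_n=A/n$, $b_n\ge0$, and (7) is replaced by

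$$M(x)\sim\alpha|x|^p\operatorname{sgn}x\quad\text{as }x\to0,\qquad\alpha>0,\ p>0,\ p\ne1. \tag{23}$$

For $n\ge2$ define

$$\ell_n=(A\log n)^{-1/(p-1)},\qquad d^*=p^{-1}\{\alpha p(p-1)\}^{-1/(p-1)}\qquad\text{if }p>1,$$

$$\ell_n=\Big(\frac{\log n}n\Big)^{1/(1+p)},\qquad d^*=\alpha^{1/(1+p)}\Big\{\frac{(1-p)A\sigma^2}{2p}\Big\}^{p/(1+p)}\qquad\text{if }p<1.$$

The critical bias turns out to be $d^*\ell_n^p$. For $p>1$ it does not depend on the noise, and for $p=2$ it corresponds to Kneser's classical constant $\frac14$ for the Riccati equation. For $p<1$ it marks the point at which the process can no longer escape from a potential well, as in Hajek's (1988) criterion for simulated annealing.

THEOREM 3. *Let $a_n=A/n$ and $b_n\ge0$. Assume* (2), (5), (23), *and* (3) *with $q>\max(2,1+1/p)$. Put $d_n=b_n/\ell_n^p$.*

(i) *If $\liminf d_n>d^*$, the process converges from below.*

(ii) *If $\limsup d_n<d^*$, it does not. For $p>1$, with positive probability $X_n>\theta$ for all large $n$. For $p<1$, with probability one $X_n>\theta$ infinitely often.*

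PROOF. Put $h_n=a_n\ell_n^{p-1}$, $\Gamma_n=\sum_{k\ge n}a_kZ_k$ and $U_n=X_n+\Gamma_n$. Then (6) holds with $b_n'=b_n$. For $0<\kappa<\frac12$, summation by parts gives

$$\sup_{n\ge m}n^\kappa|\Gamma_n|\le2\sup_{l\ge m}\Big|\sum_{k=m}^lk^\kappa a_kZ_k\Big|. \tag{24}$$

The right side tends to $0$ a.s. By Doob's inequality, for all large $m$ it is at most $1$ with conditional probability at least $\frac12$ given $\mathscr F_m$.

*The case $p>1$.* Here $h_n=1/(n\log n)$ and $|M(x)|\le C|x|$. Put $\nu=1/(p-1)$ and $y_n=U_n/\ell_n$. Then $X_n=\ell_n(y_n+o(1))$, and there are constants $\nu_n\to\nu$ such that

$$y_{n+1}-y_n=(\ell_n/\ell_{n+1})\,h_n\,[\nu_ny_n-\ell_n^{-p}M(X_n)-d_n]. \tag{25}$$

Note that $d^*=\max_{y\ge0}(\nu y-\alpha y^p)$.

Let $\liminf d_n>d^*$. By (23) and $X_n\to0$, there is an $\varepsilon>0$ such that, for large $n$, the bracket in (25) is at most $-\varepsilon$ whenever $y_n\ge-2\varepsilon$. If instead $y_n<-2\varepsilon$ and $n$ is large, then $U_{n+1}\le U_n+Ca_n|U_n|\le U_n/2$, so $y_{n+1}<-\varepsilon$. Since $\sum h_n=\infty$, the sequence $y_n$ enters $(-\infty,-\varepsilon]$ and stays there. Thus $X_n<0$ eventually.

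Let $\limsup d_n<d^*$. Choose $0<u<u'$ with $\nu y-\alpha y^p>\limsup d_n$ on $[u,u']$. By Theorem 1 and (24), there are $r>0$ and arbitrarily large $m$ for which the event

$$\{X_m\ge r,\ \ |\Gamma_n|\le n^{-1/4}\text{ for all }n\ge m\}$$

has positive probability. If $m$ is large enough, then on this event $y_m\ge u$, and for $n\ge m$ the bracket in (25) is positive whenever $u\le y_n\le u'$. Whenever $y_n>u'$ we have $U_{n+1}\ge(1-Ca_n)U_n$, so $y_{n+1}\ge u$. Hence $y_n\ge u$ and $X_n>0$ for all $n\ge m$.

*The case $p<1$.* Now put $y_n=X_n/\ell_n$ and $\mu=(1-p)/(1+p)$, so that $h_n=An^{\mu-1}(\log n)^{-\mu}$. For a number $d>0$ to be chosen, let

$$g(y)=\frac{2(d+\alpha|y|^p\operatorname{sgn}y)}{A\sigma^2},\qquad\text{so that}\qquad\int_{-\infty}^0g^+(y)\,dy=\mu\,(d/d^*)^{1+1/p}.$$

Fix $\beta$ with $1/q<\beta<p/(1+p)$. Let $y_n'$ be the value that $y_{n+1}$ would take if, in the $n$th step only, $b_n$ were replaced by $d\ell_n^p$ and $Z_n$ by $Z_n1\{|Z_n|\le n^\beta\}$. The truncation alters $Z_n$ with conditional probability at most $Cn^{-\beta q}$, which is summable.

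Let $F$ be smooth and nondecreasing, with $F'$ of compact support, and put $f_n(y)=n^{F(y)}$. We claim that, uniformly in $y_n$,

$$E(f_{n+1}(y_n')\mid\mathscr F_n)=f_n(y_n)\{1+(\Psi(y_n)+o(1))h_n\log n\},\qquad\Psi=\tfrac12A\sigma^2F'(F'-g). \tag{26}$$

Put $\Delta=y_n'-y_n$. Since $|M(x)|\le C(|x|^p+|x|)$, we have $|\Delta|\le Cn^{-c}(1+|y_n|)$. So if $n$ is large and $y_n$ lies outside a suitable compact set, then $F(y_n')=F(y_n)$ and $\Psi(y_n)=0$. There (26) holds because $1/n=o(h_n)$.

On the compact set we use (23). The truncated error has mean $O(n^{-\beta(q-1)})$, which is $o(\ell_n^p)$ because $\beta(q-1)>1-\beta>\frac12$. Hence

$$E(\Delta\mid\mathscr F_n)=-h_n\{\tfrac12A\sigma^2g(y_n)+o(1)\},\qquad E(\Delta^2\mid\mathscr F_n)=h_n\{A\sigma^2+o(1)\}/\log n .$$

Also $f_{n+1}(y_n')/f_n(y_n)=e^w$, where $w=\{F'(y_n)\Delta+O(\Delta^2)\}\log n+O(1/n)$ tends to $0$ uniformly. The expansion $e^w=1+w+(\frac12+o(1))w^2$ now gives (26).

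To prove (i), take $d^*<d<\liminf d_n$. Then $K>0$ and $F$ can be chosen so that $F(0)=0$, $F(-K)<-\mu$, and $0<F'<g$ on $[-K,0]$. Thus $\Psi<0$ on $[-K,0]$. For large $n$ we have $y_{n+1}\le y_n'$ unless $|Z_n|>n^\beta$. Put $J_n=\min(f_n(y_n),1)$. For large $n$,

$$E(J_{n+1}\mid\mathscr F_n)\le J_n+Cn^{F(-K)}h_n\log n+Cn^{-\beta q}.$$

This is trivial for $y_n>0$. It follows from (26) for $-K\le y_n\le0$ because $\Psi<0$ there, and for $y_n<-K$ because $\Psi$ is bounded. The added terms are summable, so $J_n$ converges a.s.

Suppose that $X_n\ge0$ infinitely often. Then $J_n\to1$, and hence $\liminf y_n\ge0$. It follows that $M(X_n)+b_n\ge\frac12d\ell_n^p$ for large $n$. Since $U_n\to0$, (6) gives

$$\textstyle U_n=\sum_{k\ge n}a_k(M(X_k)+b_k)\ge c\,\ell_n^p .$$

By (24), $\Gamma_n=o(\ell_n^p)$, so $X_n\sim U_n$. Thus $0<U_{n+1}\le U_n-\frac12\alpha a_nU_n^p$ for large $n$. By concavity, $U_{n+1}^{1-p}\le U_n^{1-p}-\frac12(1-p)\alpha a_n$. This is impossible since $\sum a_n=\infty$, and (i) follows.

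To prove (ii), take $\limsup d_n<d<d^*$. If $r$ is small, $|X_n|\le r$ and $n$ is large, then

$$E(X_{n+1}^2\mid\mathscr F_n)\le X_n^2-\tfrac32\alpha a_n|X_n|^{1+p}+2a_nb_n|X_n|+Ca_n^2 .$$

Divide by $\ell_{n+1}^2$ and use $\ell_n^2/\ell_{n+1}^2=1+O(a_n)$. The extra term of order $a_nX_n^2$ is absorbed by the negative term if $r$ is small enough. We obtain

$$E(y_{n+1}^2\mid\mathscr F_n)-y_n^2\le h_n(C+C|y_n|-\alpha|y_n|^{1+p}). \tag{27}$$

The right side is always at most a constant multiple of $h_n$. Choose $K$ so that it is at most $-h_n$ for $y_n<-K$.

Since $d<d^*$, there is an $F\le0$ with $F'>g^+$ on $[-K,0]$ and $\lambda=-F(-K)\in(0,\mu)$. Then $\Psi>0$ on $[-K,0]$. For large $n$ we now have $y_{n+1}\ge y_n'$ unless $|Z_n|>n^\beta$. Consider the nonnegative variables

$$J_n'=1-\max(f_n(y_n),n^{-\lambda})+n^{-\lambda}(1+y_n^2).$$

For large $n$, on $\{-r\le X_n\le0\}$,

$$E(J_{n+1}'\mid\mathscr F_n)\le J_n'-n^{-\lambda}h_n+Cn^{-\beta q}. \tag{28}$$

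Indeed, if $y_n<-K$, then $J_n'=1+n^{-\lambda}y_n^2$ and $J_{n+1}'\le1+n^{-\lambda}y_{n+1}^2$, so (27) applies. If $-K\le y_n\le0$, then by (26) the maximum in $J_n'$ grows in conditional mean by at least $cn^{-\lambda}h_n\log n-Cn^{-\beta q}$. By (27) the last term of $J_n'$ grows by at most $Cn^{-\lambda}h_n$. This proves (28).

Fix a large $m$, and let $T$ be the first $n\ge m$ with $X_n\notin[-r,0]$. Summing (28) up to $T$ gives

$$\textstyle P\{T=\infty\}\sum_{n\ge m}n^{-\lambda}h_n\le E(J_m';T>m)+C\sum n^{-\beta q}<\infty .$$

The series on the left diverges because $\lambda<\mu$. So $T<\infty$ a.s. for every large $m$. Since $X_n\to0$, it follows that $X_n>0$ infinitely often with probability one.
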